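# Straightening the fixed-point curves of eco-evolutionary repeated games: A short proof of the stability classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandal, Chakraborty, Madhok and Chakraborty classified the fixed points of the adaptive dynamics of reactive strategies coupled to a renewable resource. We give a short proof of this classification under their assumptions: the resource feedback is symmetric, and mutual cooperation pays more than mutual defection. A change of variables turns their conics of fixed points into straight lines, and every stability condition then comes from one $2\times2$ matrix. We also prove that the Hopf bifurcation separating stable from unstable internal fixed points is nondegenerate, and we find its direction. With the traits clipped to $[0,1]$, we show that their condition on reward and punishment prevents complete collapse of the resource and is sharp apart from the case of equality. Two of their secondary claims are corrected.

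**Whether a shared resource survives depends on how its users behave, and their behaviour evolves in response to the resource. When the users meet repeatedly and react to each other's last move, this feedback gives three nonlinear equations with six payoff parameters. We describe a strategy by how much it cooperates and by how strongly it reacts. In suitable units, the direction of selection is the sign of an affine function of these two numbers. Most of the analysis then amounts to locating a line in a plane.**

## I. INTRODUCTION

A population that exhausts the resource it depends on suffers the tragedy of the commons (ToC) [1]. Weitz *et al.* [2] modelled this by letting the payoffs of a one-shot game vary with a resource that cooperators restore and defectors degrade. Periodic orbits in related models have been obtained from reversibility by Gong, Gao and Cao [3], and from Hopf bifurcations by Gong *et al.* [4].

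For repeated games with fixed payoffs, the adaptive dynamics of reactive strategies goes back to Nowak and Sigmund [5,6]. Its orbits are known to be circular arcs centred at tit-for-tat (TFT); see also Sec. 4.2.1 of Ref. [7]. Balabanova, Duong and Hilbe split the dynamics into symmetric and antisymmetric parts [7], and used conserved quantities to lower the dimension of an alternating game [8]. In the donation game, exchanging cooperation with defection reverses the orbits [7,9]. We borrow all of these ideas.

Mandal *et al.* [10] joined the two lines of work. Their paper has no numbered theorem. Its main result is the classification of fixed points, saturated points and Hopf thresholds in their Sec. III and Appendices A–C, from which they read off when the ToC is averted. Their derivation, the only one we know, follows a conic through the strategy square. It uses the slope of the conic at TFT, its intersections with four edges, a case analysis of the resulting radicals, and a separate argument for the sign of an eigenvalue.

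Here the single identity (4) replaces that analysis. We derive it in Sec. II, state the classification and its consequences in Sec. III, and apply them to reward and punishment in Sec. IV. Section V lists the claims of Ref. [10] that we correct or leave aside. The classification is proved in Appendices A and B 1. The remaining appendix material proves statements about trajectories, which Ref. [10] infers from linearization or simulation. No result of Ref. [10] is used.

## II. THE MODEL

A reactive strategy $(p,q)\in(0,1)^2$ cooperates with probability $p$ after the opponent cooperates, and with probability $q$ after the opponent defects. The payoffs $R,S,T,P$ are affine functions of the resource state $n\in[0,1]$. Subscripts $0$ and $1$ denote values at $n=0$ and $n=1$. Put $\alpha=R-P$, $\beta=P-S$, $\gamma=T-R$ and $r=p-q$. The system is

$$
(\dot p,\dot q)=\frac{F}{(1-r^2)(1-r)^2}\,(q,\,1-p),\qquad \dot n=\kappa\, n(1-n)(p+q-1), \tag{1}
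$$

where

$$
F=(\beta-\gamma)q(1+r)+(\alpha+\gamma)r(1-r)-\beta(1-r).
$$

Reference [10] takes $\kappa=1$; we allow any $\kappa>0$. As in that paper, **we assume $\alpha_0,\alpha_1>0$ throughout.**

Introduce the parameters

$$
\delta=\beta-\gamma,\qquad \sigma=\alpha+\beta+\gamma=T-S,\qquad \Delta=\alpha_0\sigma_1-\alpha_1\sigma_0 .
$$

The ratio $m(n)=\sigma/\alpha$ is monotone, because $m'=\Delta/\alpha^2$. Introduce also the variables

$$
s=1-r,\qquad u=\frac{p+q-1}{1-r},\qquad v=\frac{1-r}{1+r}. \tag{2}
$$

The resident's cooperation level is $(1+u)/2$. Since $q=v(1+u)/(1+v)$ and $1-p=v(1-u)/(1+v)$, the open strategy square becomes

$$
\Omega=\{(u,v):\ |u|<1,\ v>0,\ |u|v<1\}. \tag{3}
$$

The edges $q=0$, $p=1$, $p=0$ and $q=1$ become $u=-1$, $u=1$, $uv=-1$ and $uv=1$, respectively. Approaching TFT, the corner $(p,q)=(1,0)$, means $v\to0$.

Substituting $2q=(1-r)(1+u)$ into $F$ gives $2F/(1-r)=(1+r)(\alpha+\delta u)-(1-r)\sigma$. Therefore

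$$
\boxed{\,G\equiv\frac{2F}{1-r^2}=\alpha+\delta u-\sigma v.\,} \tag{4}
$$

The terms $\alpha+\delta u$ and $-\sigma v$ come from the symmetric and antisymmetric parts of the payoff, in the sense of Ref. [7].

The strategy equation now reads $(\dot p,\dot q)=(q,1-p)\,G/(2s^2)$. It conserves the distance from TFT,

$$
\ell=\sqrt{(1-p)^2+q^2}=s\sqrt{(1+u^2)/2}.
$$

On each cylinder $\ell=\text{const}$, Eq. (1) is therefore the planar system

$$
\dot u=\frac{1+u^2}{2s^2}\,G,\qquad \dot n=\kappa\,n(1-n)\,su. \tag{5}
$$

Here $s$ and $v$ are smooth functions of $u^2$, with

$$
1+\frac1v=\frac2s=\frac{\sqrt{2(1+u^2)}}{\ell},\qquad \frac{dv}{du}=-\frac{uv(1+v)}{1+u^2}. \tag{6}
$$

## III. LINEAR STABILITY ANALYSIS

By Eq. (5), a point is fixed exactly when $G=0$ and $n(1-n)u=0$. One eigenvalue is zero because $\dot\ell=0$. The other two, $\lambda_1$ and $\lambda_2$, are those of

$$
J=\begin{pmatrix}\dfrac{\Lambda}{2s^2}&\dfrac{(1+u^2)(G_1-G_0)}{2s^2}\\[3mm] \kappa n(1-n)\dfrac{d(su)}{du}&\kappa(1-2n)su\end{pmatrix},
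\qquad \Lambda=\delta(1+u^2)+\sigma uv(1+v). \tag{7}
$$

We call a fixed point *stable* if both have negative real part.

### A. Fixed points and saturated boundary points

A point on an open edge of the face $n=0$ or $n=1$ is *saturated* if the strategy velocity is a nonzero outward normal to the square and nearby resource states move towards that face.

**Theorem 1.**

**(a) Depleted and replete states.** On the face $n=i$, where $i\in\{0,1\}$, the fixed points are the points of $\Omega$ satisfying $\alpha_i+\delta_iu=\sigma_iv$. Their eigenvalues are

$$
\lambda_1=(1-2i)\kappa(p+q-1),\qquad \lambda_2=\Lambda/(2s^2).
$$

The fixed-point set is described in the following table, except that it is empty when $\sigma_i\le0$ and $|\delta_i|=\alpha_i$. The colours are the names of the zones in Ref. [10].

| | $\delta_i\le-\alpha_i$ | $-\alpha_i<\delta_i<\alpha_i$ | $\delta_i\ge\alpha_i$ |
|---|---|---|---|
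| $\sigma_i>0$ | *Yellow:* reaches TFT, crosses $p+q=1$, $\lambda_2<0$ | *Magenta:* stays away from TFT, crosses $p+q=1$ | *Orange:* reaches TFT, crosses $p+q=1$, $\lambda_2>0$ |
| $\sigma_i\le0$ | *Green:* reaches TFT, lies in $p+q>1$, $\lambda_2<0$ | *Cyan:* empty | *Violet:* reaches TFT, lies in $p+q<1$, $\lambda_2>0$ |

In the magenta zone, $\lambda_2$ has the sign of $u$ if $\delta_i=0$. Otherwise it has the sign of $\delta_i$, except where $x=\delta_iu$ satisfies

$$
\sigma_i(\delta_i^2+x^2)+x(\alpha_i+x)(\alpha_i+\sigma_i+x)\le0,\qquad -\alpha_i<x<0. \tag{8}
$$

These values of $x$ form a single interval, possibly empty.

**(b) Saturated points.** These are exactly the points $(p,0,0)$ with $(\alpha_0+\gamma_0)p<\beta_0$ and the points $(1,q,1)$ with $(\alpha_1+\beta_1)(1-q)>\gamma_1$.

**(c) Internal fixed points.** There is one for each $n\in(0,1)$ with $\sigma(n)>0$, and there are no others. It satisfies

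$$
q=1-p=\frac{\alpha}{\alpha+\sigma},\qquad \lambda_1+\lambda_2=\frac{\delta}{8q^2},\qquad \lambda_1\lambda_2=\frac{\kappa n(1-n)\Delta}{4q\sigma}. \tag{9}
$$

If $\Delta<0$, it is a saddle. If $\Delta>0$, it is stable when $\delta(n)<0$ and repelling on its cylinder when $\delta(n)>0$.

For $\Delta>0$, internal fixed points exist exactly when $\sigma_1>0$. They then fill the range $n_m<n<1$, where $n_m$ and $\delta_m\equiv\delta(n_m)$ are given by

$$
(n_m,\delta_m)=\begin{cases}(0,\ \delta_0),&\sigma_0\ge0,\\[1mm] \left(\dfrac{-\sigma_0}{\sigma_1-\sigma_0},\ \dfrac{\sigma_1\delta_0-\sigma_0\delta_1}{\sigma_1-\sigma_0}\right),&\sigma_0<0.\end{cases}
$$

Stability changes along this curve exactly when $\delta_m\delta_1<0$. It then changes once, at $\hat n=\delta_0/(\delta_0-\delta_1)$.

Parts (a) and (b) are proved in Appendix A, and part (c) in Appendix B 1. Condition (8) is an explicit test for the exceptional behaviour that Ref. [10] marks by a dotted region. The two cases for $n_m$ are the olive and violet regions of its Fig. 2(C).

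### B. Limit cycles via Hopf bifurcation

The eigenvalues on the faces are real, so a Hopf bifurcation requires an internal fixed point with $\Delta>0$ and $\delta(n)=0$. This alone does not guarantee a cycle. Appendix B 2 supplies the nonlinear step.

**Theorem 2.** Let $\Delta>0$, $\sigma_1>0$ and $\delta_m\delta_1<0$. As $\ell$ varies, system (5) undergoes a nondegenerate Hopf bifurcation at the internal fixed point with $n=\hat n$. Each internal fixed point with $n$ slightly below $\hat n$ is surrounded, on its cylinder, by a unique small limit cycle. Within that cylinder, the cycle attracts if $\delta_1<0$ and repels if $\delta_1>0$.

### C. Long-term fate of the resource

A solution of Eq. (1) can reach an edge of the strategy square in finite time, so long-term statements need a boundary rule. We use *clipping*: a trait equal to $0$ or $1$ is held there for as long as its velocity points outwards. This is the usual projected dynamics [11]. Wolfe and Plotkin [12] use a discrete-time version for reactive strategies. Theorems 1 and 2 do not depend on this rule.

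**Theorem 3.** Consider clipped trajectories that start in $(0,1)^3$.

**(a)** If initially $p+q\ge1$ and $(\alpha_i+\sigma_i)\ell<\sqrt2\,\alpha_i$ for $i=0,1$, then $n\to1$.

**(b)** If $\sigma_0<0$ and $\delta_0<\alpha_0$, there is $n_*>0$ such that every trajectory has $\limsup n\ge n_*$.

**(c)** Suppose that $\sigma_0>0$ or $\delta_0>\alpha_0$. If also $\beta_0\ne0$, then $n\to0$ for a nonempty open set of initial states. For any parameters with $\beta_0=0<\beta_1$, some trajectory has $n\to0$.

**(d)** If $\Delta<0$, every trajectory has $n\to0$, has $n\to1$, or converges to an internal saddle.

Part (a) is the key conclusion of Ref. [10], now with an explicit basin: for all admissible payoffs, suitable strategies near TFT restore the resource completely. The proof is in Appendix C.

## IV. AN APPLICATION: REWARD AND PUNISHMENT IN THE DONATION GAME

### A. State-dependent incentives

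Let cooperation cost $c>0$ and confer the benefit $b_i>c$ in resource state $i$. When a cooperator meets a defector, the former receives a reward $\rho_i^+$ and the latter pays a fine $\rho_i^-$. Then

$$
\alpha_i=b_i-c,\qquad \beta_i=c-\rho_i^+,\qquad \delta_i=\rho_i^--\rho_i^+,\qquad \sigma_i=b_i+c-\rho_i^+-\rho_i^- .
$$

Following Ref. [10], let defection dominate in the replete state. This means $\rho_1^\pm<c$, so $\beta_1,\sigma_1>0$. Trajectories are clipped, and *complete ToC* means $n\to0$.

### B. Results

(i) By Theorem 3(a), $n\to1$ whenever the initial strategy has $p+q\ge1$ and $(2b_i-\rho_i^+-\rho_i^-)\ell<\sqrt2(b_i-c)$ for $i=0,1$. Such strategies exist for all incentives.

(ii) By Theorem 3(b), complete ToC is impossible if

$$
\rho_0^+-c>|b_0-\rho_0^-|. \tag{10}
$$

This is the pair of inequalities found in Ref. [10]. For any fixed punishment, a large enough reward satisfies it.

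(iii) By Theorem 3(c), complete ToC occurs for some initial state if inequality (10) is strictly reversed, or if $\rho_0^+=c$. In particular, $\rho_0^+>c$ is necessary to exclude it.

(iv) The condition $\Delta<0$ reads

$$
\frac{\alpha_0}{\alpha_1}(2c-\rho_1^+-\rho_1^-)<2c-\rho_0^+-\rho_0^- .
$$

By Theorems 1(c) and 3(d), it excludes stable intermediate resource levels and sustained oscillations of the resource. It also forces $\sigma_0>0$, so both $n\to0$ and $n\to1$ occur.

(v) Under the hypotheses of Theorem 2, the small cycles attract within their cylinders exactly when $\rho_0^->\rho_0^+$ and $\rho_1^+>\rho_1^-$. For example, take $b_0=2$, $b_1=2.2$, $c=1$, $(\rho_0^+,\rho_0^-)=(1.5,1.6)$ and $(\rho_1^+,\rho_1^-)=(0.6,0.5)$. Attracting cycles then emerge from $(p,q,n)=(10/21,\,11/21,\,1/2)$.

## V. DISCUSSION AND CONCLUSIONS

The six zones of Ref. [10] record the answers to two questions about a straight line: whether it meets the half-axis $u=0$, $v>0$, and whether it meets the segment $v=0$, $|u|\le1$. The variables (2) make this visible by spreading the singular corner TFT into that segment.

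Two secondary claims in Sec. IV B of Ref. [10] need correction.

First, its item (iv) adds that complete ToC can be excluded for all initial strategies in some region where $\rho_0^+-c>b_0-\rho_0^-$ fails. Our result (iii) rules this out, except possibly on the line of equality. When $\sigma_0>0>\beta_0$, there are always stable depleted fixed points close to the edge $p=0$, whatever boundary rule is used.

Second, its item (vii) and Fig. 6 attribute a simulated cycle to a Hopf bifurcation, for parameters with $\delta_0>0=\delta_1$. Appendix D shows that Eq. (1) has no periodic orbit in the open cube for such parameters. The simulated cycle presumably involves the boundary. Our example (v) changes one parameter and does give Hopf cycles.

We have not treated the other simulation results of Ref. [10], the assertions of global convergence in its item (vi), or its qualitative discussion of asymmetric feedback. We also leave open the case of equality in condition (10) with $\rho_0^+>c$, and the number of large cycles on a cylinder.

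## Appendix A: Fixed points and saturated points on the faces $n=0$ and $n=1$

Both faces are treated at once, so we drop the subscript $i$. The matrix (7) is triangular there, which gives $\lambda_1$ and $\lambda_2$.

### 1. Position of the line

Suppose that $\sigma>0$. The line $v=(\alpha+\delta u)/\sigma$ crosses $u=0$ inside $\Omega$. It reaches $v=0$ within $|u|\le1$ exactly when $|\delta|\ge\alpha$.

Suppose that $\sigma\le0$. A fixed point has $\delta u=\sigma v-\alpha\le-\alpha$. This requires $|\delta|>\alpha$, and gives $u$ the sign of $-\delta$. Conversely, if $|\delta|>\alpha$, the line enters $\Omega$ at $(-\alpha/\delta,0)$.

### 2. Sign of $\lambda_2$

If $\delta=0$, then $\Lambda=\alpha u(1+v)$. Otherwise put $x=\delta u$. Since $\sigma v=\alpha+x$,

$$
\delta\Lambda=\delta^2+x^2+x(\alpha+x)(1+v). \tag{A1}
$$

This is positive unless $-\alpha<x<0$. In that range, if $|\delta|\ge\alpha$, then $\alpha+x\le|\delta|(1-|u|)$. Using $|u|v<1$, we get

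$$
|x|(\alpha+x)(1+v)\le\delta^2(1-|u|)(|u|+|u|v)<\delta^2(1-u^2).
$$

So $\delta\Lambda>0$ in both outer columns of the table.

In the magenta zone, substituting $v=(\alpha+x)/\sigma$ shows that $\sigma\delta\Lambda$ is the cubic in Eq. (8). This cubic is monic, and it is positive at $x=-\alpha$ and at $x=0$. One root therefore lies below $-\alpha$, so the cubic is nonpositive on at most one subinterval of $(-\alpha,0)$. This proves Theorem 1(a).

### 3. Saturated points

The vector $(q,1-p)$ is normal to an open edge only on $q=0$, where $n$ decreases, and on $p=1$, where $n$ increases. The velocity points outwards when $F<0$ on the first edge, and when $F>0$ on the second. Theorem 1(b) follows from

$$
F|_{q=0}=(1-p)[(\alpha+\gamma)p-\beta],\qquad F|_{p=1}=q[(\alpha+\beta)(1-q)-\gamma].\qquad\blacksquare
$$

## Appendix B: Fixed points on the plane $p+q=1$

### 1. Existence and stability

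At $u=0$ we have $s=2q$ and $v=q/p$. The equation $G=0$ has a solution in $\Omega$ exactly when $\sigma>0$, namely $v=\alpha/\sigma$. There $\Lambda=\delta$ and $G_1-G_0=-\Delta/\sigma$. Taking the trace and determinant of the matrix (7) gives Eq. (9).

If $\Delta>0$, then $m=\sigma/\alpha$ increases. Hence $\sigma>0$ holds on $(n_m,1)$ if $\sigma_1>0$, and nowhere otherwise. The affine function $\delta$ changes sign on this interval exactly when its end values have opposite signs. This proves Theorem 1(c). $\blacksquare$

### 2. Direction of the Hopf bifurcation

We use the planar Hopf theorem in the following form. It is Theorem 3.4.2 and Eq. (3.4.11) of Ref. [13], applied in the variables $(u,\omega z)$.

> Consider a smooth one-parameter family $du/d\tau=\Phi(u,z)$, $dz/d\tau=u$. Suppose that, along a branch of fixed points, $\Phi_u$ has a simple zero at which $\Phi_z=-\omega^2<0$. At that point define $a$ by
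> $$16\,\omega^2a=\omega^2\Phi_{uuu}+\Phi_{uzz}+\Phi_{uz}\Phi_{zz}/\omega^2+\Phi_{uz}\Phi_{uu}.$$
> If $a<0$, a unique small attracting cycle bifurcates on the side where $\Phi_u>0$. If $a>0$, a unique small repelling cycle bifurcates on the side where $\Phi_u<0$.

Set $z=\ln[n/(1-n)]$ and $d\tau=\kappa s\,dt$. System (5) takes the required form, with

$$
\Phi=k(u)\,[\alpha+\delta u-\sigma v(u)],\qquad k=\frac{1+u^2}{2\kappa s^3}>0. \tag{B1}
$$

Both $k$ and $v$ are even in $u$. The internal fixed points satisfy $\ell=\sqrt2/(1+m(n))$ with $m'>0$, so their resource level $n$ can replace $\ell$ as the parameter. The trace $k(0)\delta(n)$ has a simple zero at $\hat n$, and the determinant is positive by Eq. (9).

On the critical cylinder, $\delta(\hat n)=0$ gives $\Phi=\phi(u)+N(z)\psi(u)$, where

$$
N=n-\hat n,\qquad \phi=k\,\sigma(\hat n)\,[v(0)-v(u)],\qquad \psi=k\,(G_1-G_0).
$$

We evaluate the four terms of $16\omega^2a$ at the fixed point. The first vanishes because $\phi$ is even. Since $\omega^2=-N'\psi$, the second and third are $N''\psi'$ and $-N''\psi'$, and they cancel. Equation (6) gives $v''(0)=-v(1+v)$, so the last term yields

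$$
16\,\omega^2a=N'\psi'\phi''=\hat n(1-\hat n)\,k^2\sigma v(1+v)\,(\delta_1-\delta_0).
$$

Thus $a$ has the sign of $\delta_1-\delta_0$, which is the sign of $\delta_1$. In either case the cycles appear where $\delta(n)$ has the opposite sign, that is, for $n<\hat n$. This proves Theorem 2. $\blacksquare$

The coefficient $a$ depends only on the critical vector field. It therefore also governs any variation of the payoffs that takes the trace through zero at this point with nonzero speed.

## Appendix C: Long-term behaviour of clipped trajectories

A strategy blocked at $q=0$ or $p=1$ stands still. One blocked at $p=0$ slides with $\dot q=G/(2s^2)<0$, and one blocked at $q=1$ slides with $\dot p=G/(2s^2)>0$. Sliding lowers $\ell$ and occurs only for $\ell\ge1$. Hence $\ell$ is non-increasing, and

$$
\ell_-\equiv\min\{\ell(0),1\}\le\ell(t)\le\ell(0)<\sqrt2 .
$$

Trajectories therefore stay away from the singular corners $(1,0)$ and $(0,1)$. They exist uniquely for all $t\ge0$, as they do for any projected Lipschitz field on a box [11].

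We use two observations. First, on $u=0$ the strategy is interior, and Eqs. (4) and (6) give

$$
G=\alpha v\left[\sqrt2/\ell-1-m(n)\right]. \tag{C1}
$$

Second, if $G>0$ and $u<1$, then $\dot u\ge G/16$. For free motion this follows from Eq. (5) and $s\le2$. The only other possibility is sliding on $q=1$, where $u=p/(2-p)$ and $\dot u=G/s^4$. This gives the following criterion.

*Recovery criterion.* Let $g>0$ and $u_-\le0<u_*<1$. Suppose that $u(t_0)\ge u_-$, and that for $t\ge t_0$ we have $G\ge g$ whenever $u\in[u_-,u_*]$. Then $n\to1$.

Indeed, $u$ increases at a rate of at least $g/16$ in that interval, so $u\ge u_*$ from some time on. After that time, $z=\ln[n/(1-n)]$ satisfies $\dot z=\kappa su\ge\kappa\ell_-u_*$.

### 1. Strategies near TFT

Since $m$ is monotone, the hypothesis of part (a) makes the expression (C1) positive for all $n\in[0,1]$ and $\ell\in[\ell_-,\ell(0)]$. By compactness, $G\ge g>0$ on a strip $0\le u\le u_*$ for the same $n$ and $\ell$. The criterion with $u_-=0$ proves part (a).

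### 2. Exclusion of complete ToC

Under the hypothesis of part (b), $\alpha_0+\delta_0u>0$ on $[-1,u_*]$ for a small $u_*>0$. As $\sigma_0<0$, there is $g>0$ with $G_0\ge2g(1+v)$ on this strip. Also $|G_1-G_0|\le A(1+v)$ for some constant $A>0$.

Hence $G\ge g$ on the strip whenever $n\le n_*\equiv\min\{1/2,\,g/A\}$. If $n\le n_*$ held at all late times, the criterion with $u_-=-1$ would give $n\to1$, a contradiction. This proves part (b).

### 3. Occurrence of complete ToC

Along the edge $u=-1$, the function $G_0$ runs from $\alpha_0-\delta_0$ at $v=0$ to $-2\beta_0$ at $v=1$. If $\delta_0>\alpha_0$ or $\beta_0>0$, this edge contains a saturated point. All states sufficiently near that point run into the edge and stay there while $n\to0$.

The remaining case with $\beta_0\ne0$ is $\sigma_0>0>\beta_0$. The line $G_0=0$ then joins $(0,\alpha_0/\sigma_0)$ to $(-1,\,1-2\beta_0/\sigma_0)$. The second point has $v>1$, so the line leaves $\Omega$ at a point $(-w,1/w)$ with $0<w<1$. There $\alpha_0=\delta_0w+\sigma_0/w$, whence

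$$
0>2\beta_0=\delta_0+\sigma_0-\alpha_0=(1-w)(\delta_0-\sigma_0/w).
$$

Thus $\delta_0<\sigma_0/w$, and at the exit point

$$
\Lambda=\delta_0(1+w^2)-\sigma_0(1+1/w)<\sigma_0(w-1)<0 .
$$

The fixed points just before the exit have $\lambda_1,\lambda_2<0$. Each is a hyperbolic sink of system (5) and persists on nearby cylinders. Together they attract an open set of initial states.

Finally, let $\beta_0=0<\beta_1$. At $p=q=0$ we have $F=-n\beta_1<0$ for all $n>0$. A trajectory starting near this corner with $\ell=1$ and $n=1/2$ reaches the corner and stays there, so $n\to0$. This proves part (c).

### 4. The saddle regime

Let $\Delta<0$. Suppose that $u>0$ on $(t_1,t_2)$ and $u=0$ at both ends. Then $G(t_1)\ge0\ge G(t_2)$. Between these times $n$ increases, so $m(n)$ strictly decreases, while $\ell$ does not increase. The bracket in Eq. (C1) therefore strictly increases, which is a contradiction.

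Consequently, either $u>0$ at all late times or $u\le0$ at all late times, and $n$ converges. Suppose that its limit lies in $(0,1)$. Then $z$ converges, and $\dot z=\kappa(p+q-1)$ is Lipschitz in time. A convergent function with a Lipschitz derivative has derivative tending to zero (Barbalat's lemma), so $p+q\to1$.

Since $\ell$ also converges, the trajectory tends to a point of the open cube. That point must be fixed, and it is a saddle by Theorem 1(c). This proves part (d). $\blacksquare$

## Appendix D: Absence of internal cycles when $\delta$ keeps its sign

This appendix is needed only for the second correction in Sec. V. It uses the classical device, familiar from Liénard equations, of comparing the two halves of an orbit.

**Proposition.** If $\delta(n)\neq0$ for all $n\in(0,1)$, then Eq. (1) has no nonconstant periodic orbit in $(0,1)^3$.

*Proof.* Such an orbit lies on one cylinder, where we use the form (B1). On $u=0$, the function $G$ is affine in $n$. Apart from fixed points, this line therefore consists of at most two segments transverse to the flow, and a closed planar orbit meets each at most once. So the orbit consists of two graphs $u_+(z)>0>u_-(z)$ over an interval $(z_1,z_2)$, with $u_\pm=0$ at both ends.

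The functions $w_\pm=u_\pm^2/2$ satisfy

$$
\frac{dw_\pm}{dz}=H(w_\pm,z)+\delta\,k(u_\pm)u_\pm ,
$$

where $H=k(\alpha-\sigma v)$ is smooth in $w=u^2/2$ and $z$. Their difference $\zeta=w_+-w_-$ thus obeys

$$
\zeta'=h(z)\zeta+\delta\,[k(u_+)u_+-k(u_-)u_-],
$$

with $h$ continuous on $[z_1,z_2]$. The bracket is positive, so $\zeta\exp(-\int h\,dz)$ is strictly monotone. But it vanishes at both ends, a contradiction. $\blacksquare$
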